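\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remarkk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Causal transport to the Wiener measure]{Causal transport to the Wiener measure, and the geometry of its optimal plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract: }{\small We describe the optimal causal transference plans to the Wiener measure, for the Cameron-Martin cost, any initial law and any flow of information. Whenever the value is finite, every optimal plan consists of a perturbation which cannot be predicted from the past of the perturbed path, followed by the Girsanov shift of a uniquely determined law. However rough the data, this law is equivalent to the Wiener measure, its drift is $1$-Lipschitz in mean square along adapted shifts, and its stochastic differential equation is strongly solvable. For initial laws of finite entropy, this drift is the unique solution of a minimax filtering problem, which also gives the value of the transport. It follows that Lassalle's entropy formula survives the exchange of the two marginals exactly for the laws which have the above regularity. For Gaussian laws equivalent to the Wiener measure, optimal plans are linear maps up to a finite dimensional randomization, and we determine when they can be deterministic.}

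\vspace{0.5cm}

\section*{{}}

Let $\mu$ be the Wiener measure on $W=C([0,1],\R^d)$, and let $|\cdot|_H$ be the Cameron-Martin norm. Feyel and \"Ust\"unel \cite{FU} extended Brenier's theorem \cite{Brenier} to the cost $|x-y|_H^2$: optimal transport from $\mu$ is achieved by a cyclically monotone map. Lassalle \cite{Las} introduced \textit{causal transference plans}, for which the past of the output $y$ may only depend on the past of the input $x$, and he studied
$$P_{\eta,\nu}:=\inf\Big\{\int |x-y|_H^2\,d\gamma(x,y)\ \Big|\ \gamma \text{ causal from $\eta$ to $\nu$}\Big\}$$
for $\eta=\mu$. Building on a formula of F\"ollmer \cite{Fol}, he obtained
\begin{equation}\label{forward}
P_{\mu,\nu}=2\cH(\nu|\mu),
\end{equation}
where $\cH$ is the relative entropy. When the entropy is finite, $\nu$ is the law of a solution to $dX_t=dB_t+v^\nu_t(X)dt$. The optimal plan is then the law of $(B,X)$, and it is deterministic when the solution is strong.

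Causality is not a symmetric constraint, and we are concerned with the opposite direction, $P_{\eta,\mu}$. A process $X$ is observed, and it must be turned into a Brownian motion $Y$, without anticipation and with the least energy. If $X$ has a law $\nu$ of finite entropy, the obvious candidate is the \textit{Girsanov shift} $V^\nu(X)=X-\int_0^\cdot v_t^\nu(X)dt$, that is, the innovation process. It is the only plan of finite cost which is causal in both directions, and it gives $P_{\nu,\mu}\le 2\cH(\nu|\mu)$. However, $Y$ only has to be Brownian in its own filtration, so it may carry a drift which its own past does not reveal. This changes the problem. For instance, a Brownian bridge is turned into a Brownian motion at cost $1$ by adding an independent linear path, whereas (\ref{forward}) is infinite for its law.

Our main result (Theorem~\ref{main}) is a counterpart of Brenier's theorem for this problem. Call a law $\rho$ of finite entropy \textit{nonexpansive} if it is equivalent to $\mu$ and if
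\begin{equation}\label{introNE}
E\int_0^1|v^\rho_t(X+Z)-v^\rho_t(X)|^2dt\ \le\ E|Z|_H^2
\end{equation}
for every weak solution $X$ of law $\rho$ and every adapted process $Z$ with $E|Z|_H^2<\infty$. We allow any initial law $\eta$, and any filtration on the initial space. If $P_{\eta,\mu}<\infty$, we prove that \textit{there is a unique nonexpansive law $\eta^\flat$ such that every optimal plan factorizes as}
$$X\ \longrightarrow\ \widetilde X=X+\int_0^\cdot z_t\,dt\ \longrightarrow\ Y=V^{\eta^\flat}(\widetilde X),$$
\textit{where $\widetilde X$ has law $\eta^\flat$ and $E[z_t\,|\,\widetilde X_s,\,s\le t]=0$. The second arrow is an adapted map with an adapted inverse.} Neither (\ref{introNE}) nor strong solvability is assumed on the data. Both are produced by optimality.

For a law $\nu$ of finite entropy, with its natural filtration, we obtain the formula which replaces (\ref{forward}):
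\begin{equation}\label{introdual}
P_{\nu,\mu}=2\cH(\nu|\mu)-\min_{w}\ \sup_{Z}\ E\Big[\int_0^1|w_t(X+Z)-v^\nu_t(X)|^2dt-|Z|_H^2\Big].
\end{equation}
Here $w$ ranges over predictable maps, and no constraint bears on the law of $X+Z$. The minimum is attained only by the drift of $\nu^\flat$ (Theorem~\ref{dual}). It follows that \textit{$P_{\nu,\mu}=P_{\mu,\nu}$ if and only if $\nu$ is nonexpansive} (Theorem~\ref{sym}). This holds for Markovian drifts with Lipschitz constant at most $\pi/2$, and this constant is sharp. It fails for Tsirelson's equation, and for Brownian motion conditioned on any nontrivial event.

Most structural results in continuous time concern either transport \textit{from} $\mu$ (\cite{Las}, \cite{ABZ}; see also \cite{Lehec}, \cite{Ust}), or plans which are causal in both directions (\cite{BKR}, \cite{CL}). The explicit Gaussian formulas of \cite{ABGHP} and \cite{GW} also concern the latter. For the one-sided problem, stability is proved in \cite{JL}, while dynamic programming and dual attainment are known in discrete time (\cite{BBLZ}, \cite{KP}). The closest work is that of Backhoff, Bayraktar, Ekren and Zitridis \cite{BBEZ}. They characterize by a master equation the value of the causal transport from a finite Markov chain to a diffusion, for Lipschitz costs. Drifts of zero conditional mean are central there, as they are in the theory of insider trading (\cite{Back}, \cite{CENV}). Our factorization should also be compared with the theorem of Gozlan and Juillet \cite{GJ}, in which optimal barycentric plans split into a contraction and a martingale. The game in (\ref{introdual}) is a nonlinear relative of the robust filtering problems of \cite{SNKM}. To our knowledge, the problem $P_{\eta,\mu}$ had not been solved, even for the Ornstein-Uhlenbeck process.

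The paper has two parts. The first one (Section~\ref{s1}-Section~\ref{s3}) treats the variational problems. Section~\ref{s1} fixes the notation, Section~\ref{s2} proves the factorization, and Section~\ref{s3} proves (\ref{introdual}). The second one (Section~\ref{s4}-Section~\ref{s5}) turns to stochastic differential equations. Section~\ref{s4} studies nonexpansive laws, and completes the proof of the main result. Section~\ref{s5} treats Gaussian laws, for which we determine whether an optimal plan can be deterministic (Theorem~\ref{gauss}). For general laws we leave that last question open.

\section{Preliminaries and notation}\label{s1}

\subsection{Framework}
The space $W$ carries its evaluation process $(W_t)$ and the natural filtration $\cB_t^0=\sigma(W_s,s\le t)$. For a Borel probability $\rho$ on $W$, $(\cF_t^\rho)$ is the usual augmentation of $(\cB_t^0)$. If $\rho\ll\mu$, then $\cF_t^\rho$ is simply the $\rho$-completion of $\cB^0_t$, since this holds for $\mu$. We set $|\omega|_H^2=\int_0^1|\dot\omega_t|^2dt$ if $\omega$ is absolutely continuous and $\omega_0=0$, and $|\omega|_H=\infty$ otherwise. For any $\omega\in W$, $\dot\omega_t$ denotes the limit of $n(\omega_t-\omega_{(t-1/n)^+})$ if it exists, and $0$ otherwise; it is $\cB^0_t$-measurable. For measurable processes $a,b$ under a probability $Q$, we write
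$$\textstyle\int a:=\int_0^\cdot a_t\,dt,\qquad \langle a,b\rangle_Q:=E_Q\int_0^1a_t\cdot b_t\,dt,\qquad \|a\|_Q^2:=E_Q\int_0^1|a_t|^2dt,$$
and we omit $Q$ when it is clear.

The initial space is a Polish space $E$, with an arbitrary filtration $(\cB_t(E))_{t\in[0,1]}$ of its Borel sigma-field, a probability $\eta$, and a continuous map $X:E\to W$. \textit{We do not assume that $X$ is adapted.} Continuity is no restriction, since a Borel map becomes continuous for a finer Polish topology with the same Borel sets. Unless otherwise stated, an initial law denoted by $\mu$, $\nu$, $\rho$, $\lambda$ or $\eta^\flat$ is taken in the \textit{canonical framework}: $E=W$, $\cB_t(E)=\cB^0_{t+}$, and $X=I_W$ is the identity.

\subsection{Causal transference plans, and their cost}
Let $\gamma(dx,dy)=\eta(dx)\Theta_\gamma^x(dy)$ be a probability on $E\times W$. It is \textit{causal} if $x\mapsto\Theta^x_\gamma(A)$ is measurable for the $\eta$-completion of $\cB_t(E)$, for all $t$ and all $A\in\cB_t^0$ (see Lemma~4 of \cite{Las}). Causal plans form a convex set $\cP_c(\eta)$, and $\Pi_c(\eta,\rho)$ is the subset of those with second marginal $\rho$. On $E\times W$ we write $X$ for $X(x)$, $Y$ for $y$, and $z$ for the derivative of $Y-X$. We set
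$$\cC(\gamma):=E_\gamma|Y-X|_H^2,\qquad P_{\eta,\rho}:=\inf\{\cC(\gamma)\,|\,\gamma\in\Pi_c(\eta,\rho)\}.$$
When $\cC(\gamma)$ is finite, it equals $\|z\|_\gamma^2$. The cost is lower semicontinuous, so the infimum is attained (Corollary~1 of \cite{Las}).

Let $\rho\ll\mu$, $\sigma\in\Pi_c(\eta,\rho)$ and $\gamma\in\Pi_c(\rho,\lambda)$. We denote by $\gamma\circ\sigma$ the plan with kernel $\int\Theta^x_\sigma(dy)\Theta_\gamma^y$. It belongs to $\Pi_c(\eta,\lambda)$, because for $A\in\cB^0_t$ the map $y\mapsto\Theta^y_\gamma(A)$ is $\rho$-a.s. equal to a $\cB^0_t$-measurable one.

\subsection{Drifts, and Girsanov shifts}
A \textit{drift} is a $(\cB_t^0)$-predictable map $w:[0,1]\times W\to\R^d$. We use three classical facts.

\smallskip
\noindent\textbf{(F1)} (\cite{Fol}; Proposition~6 of \cite{Las}.) For $\nu\ll\mu$ there is a drift $v^\nu$, unique $dt\otimes\nu$-a.e., such that $\int_0^1|v_t^\nu|^2dt<\infty$ $\nu$-a.s. and $V^\nu:=I_W-\int v^\nu$ is an $(\cF_t^\nu)$-Brownian motion under $\nu$. Moreover
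$$2\cH(\nu|\mu)=\|v^\nu\|_\nu^2,\qquad \ln\frac{d\nu}{d\mu}=\int_0^1v^\nu_t\cdot dW_t-\frac12\int_0^1|v_t^\nu|^2dt\quad\nu\text{-a.s.}$$

\noindent\textbf{(F2)} (The innovation theorem; Chapter~7 of \cite{LS}.) Let $B$ be a Brownian motion of some filtration, and let $a$ be progressive, with $\|a\|<\infty$. The law $\lambda$ of $Y=B+\int a$ has finite entropy, and $v^\lambda(Y)$ is the orthogonal projection of $a$ on the space of all $w(Y)$, where $w$ is a drift with $\|w\|_\lambda<\infty$.

\smallskip
\noindent\textbf{(F3)} (\cite{FKK}.) If $\nu$ has finite entropy, every square integrable $(\cF^\nu_t)$-martingale is the sum of a constant and of a stochastic integral with respect to $V^\nu$.

\smallskip
We write $j(V^\nu)\in\Pi_c(\nu,\mu)$ for the law of $(I_W,V^\nu)$ under $\nu$. Its cost is $2\cH(\nu|\mu)$. If $\lambda\ll\mu$ and $\rho\sim\mu$, then by (F1)
$$\ln\frac{d\lambda}{d\rho}=\int_0^1(v_t^\lambda-v_t^\rho)\cdot dV_t^\lambda+\frac12\int_0^1|v_t^\lambda-v_t^\rho|^2dt\quad\lambda\text{-a.s.}$$
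Hence, whenever the right hand side is finite,
\begin{equation}\label{relent}
2\cH(\lambda|\rho)=\|v^\lambda-v^\rho\|_\lambda^2 .
\end{equation}

The next lemma is a form of Propositions~3 and~4 of \cite{Las}, and of the Yamada-Watanabe construction \cite{IW}.

\begin{lemma}\label{basis}
Let $\nu$ have finite entropy.
\begin{enumerate}[(i)]
\item Let $X,Y$ be continuous adapted processes on a complete stochastic basis. If $X$ has law $\nu$, and $V^\nu(X)$ is a Brownian motion of this basis, then the law of $(X,Y)$ is causal.
\item Let $\gamma,\gamma'\in\cP_c(\nu)$, and let $(X,Y,Y')$ have law $\nu(dx)\Theta_\gamma^x(dy)\Theta^x_{\gamma'}(dy')$. Then $V^\nu(X)$ is a Brownian motion for the usual augmentation of the filtration of $(X,Y,Y')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $F$ be bounded and Borel, and set $M_t=E_\nu[F|\cF^\nu_t]$. By (F3), $M(X)$ is a martingale of the basis. Thus $E[F(X)1_A(Y)]=E[M_t(X)1_A(Y)]$ for $A\in\cB_t^0$. As $F$ is arbitrary, $\Theta(A)=E_\nu[\Theta(A)|\cF_t^\nu]$, where $\Theta$ is the kernel of the law of $(X,Y)$.

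(ii) For $A_0,A,A'\in\cB_t^0$, the variable $1_{A_0}\Theta_\gamma(A)\Theta_{\gamma'}(A')$ is $\cF_t^\nu$-measurable. It is therefore independent of the increments of $V^\nu$ after $t$. By a monotone class argument, these increments are independent of $(X_s,Y_s,Y'_s)_{s\le t}$. The continuity of paths extends this to the usual augmentation.
\end{proof}

\section{Hidden transference plans, and the factorization of optimal plans}\label{s2}

In this section $E$, its filtration, $\eta$ and $X$ are arbitrary. We single out the plans whose displacement cannot be predicted from the output. They satisfy a Pythagorean identity (Lemma~\ref{pyth}). This turns the transport problem, which is linear, into a problem which is strictly convex with respect to an intermediate law (Theorem~\ref{factor}).

\subsection{Definition, orthogonality}
\begin{definition}
A plan $\sigma\in\cP_c(\eta)$ is hidden if $\cC(\sigma)<\infty$, and $\langle z,w(Y)\rangle_\sigma=0$ for every bounded drift $w$. Equivalently, $\cC(\sigma)<\infty$ and $E_\sigma[z_t\,|\,Y_s,\,s\le t]=0$ for almost every $t$.
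\end{definition}

The constraint is linear in $\sigma$, so hidden plans form a convex set.

\begin{lemma}\label{pyth}
Let $\rho\ll\mu$, let $\sigma\in\Pi_c(\eta,\rho)$ be hidden, and let $\gamma\in\Pi_c(\rho,\mu)$ have finite cost. Then $\cC(\gamma\circ\sigma)=\cC(\sigma)+\cC(\gamma)$.
\end{lemma}
\begin{proof}
Under $\sigma(dx,dy)\Theta^y_\gamma(dy')$, let $z'$ be the derivative of $y'-y$. Then $y'-X(x)=\int(z+z')$. For almost every $t$, the conditional expectation of $z'_t$ given $(x,y)$ is $\int z'_t(y,y')\Theta^y_\gamma(dy')$. Since $z'_t$ is $\cB^0_t\otimes\cB^0_t$-measurable and $\gamma$ is causal, this is an $\cF^\rho_t$-measurable function of $y$. As $z_t$ is a function of $(x,y)$ and $\sigma$ is hidden, we get $\langle z,z'\rangle=0$.
\end{proof}

\subsection{The intermediate law}
Let $\gamma\in\Pi_c(\eta,\mu)$ have finite cost. Let $p^\gamma$ be the drift such that $p^\gamma(Y)$ is the orthogonal projection of $-z$ on the square integrable drifts of $Y$. We call
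$$\textstyle U_\gamma:=I_W+\int p^\gamma$$
the \textit{adapted barycenter} of $\gamma$. It is an adapted map, defined $\mu$-almost surely.

\begin{theorem}\label{factor}
Assume that $P_{\eta,\mu}<\infty$. Then
\begin{equation}\label{primal}
P_{\eta,\mu}=\min\big\{\cC(\sigma)+2\cH(\rho|\mu)\ \big|\ \sigma\in\cP_c(\eta)\text{ hidden, with second marginal }\rho\big\}.
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item All minimizers of (\ref{primal}) have the same second marginal, denoted by $\eta^\flat$.
\item The optimal plans for $P_{\eta,\mu}$ are exactly the plans $j(V^{\eta^\flat})\circ\sigma$, where $\sigma$ is a minimizer of (\ref{primal}). If $\gamma$ is optimal, one can take for $\sigma$ the law of $(x,U_\gamma(y))$ under $\gamma$, and $V^{\eta^\flat}\circ U_\gamma=I_W$ $\mu$-a.s.
\item $P_{\eta^\flat,\mu}=2\cH(\eta^\flat|\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\sigma$ be hidden, with a second marginal $\rho$ of finite entropy. Lemma~\ref{pyth} yields
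\begin{equation}\label{chain}
P_{\eta,\mu}\ \le\ \cC(\sigma)+P_{\rho,\mu}\ \le\ \cC(\sigma)+2\cH(\rho|\mu)\ =\ \cC(j(V^\rho)\circ\sigma).
\end{equation}

Conversely, let $\gamma$ be optimal, and write $p=p^\gamma$, $U=U_\gamma$ and $\rho=U_\star\mu$. The law $\sigma$ of $(x,U(y))$ is causal, since $U$ is adapted. Under $\gamma$ we have $U(Y)-X=\int(z+p(Y))$. The process $z+p(Y)$ is orthogonal to all square integrable drifts of $Y$, and in particular to bounded drifts of $U(Y)$. Thus $\sigma$ is hidden, and $\cC(\gamma)=\cC(\sigma)+\|p\|_\mu^2$. We apply (F2) on $(W,\mu)$ with $a=p$, and then (F1). This gives
$$P_{\eta,\mu}=\cC(\sigma)+2\cH(\rho|\mu)+\|p-v^\rho(U)\|^2_\mu .$$
Comparing with (\ref{chain}), we obtain (\ref{primal}). We also see that $\sigma$ is a minimizer, and that $p=v^\rho(U)$. The last identity means that $V^\rho\circ U=I_W$ $\mu$-a.s., so that $\gamma=j(V^\rho)\circ\sigma$.

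On the convex set of hidden plans, $\cC$ is affine, and the entropy is a strictly convex function of the second marginal. This proves (i). For any minimizer, all the terms of (\ref{chain}) are equal. This gives (iii), and completes the proof of (ii).
\end{proof}

It remains to understand which laws satisfy the equality in (iii). This is done by duality.

\section{Dual problems, under a finite entropy assumption}\label{s3}

In this section $\nu$ has finite entropy, and we work in the canonical framework. We write $v=v^\nu$, and we study the \textit{defect of symmetry}
$$D_\nu:=P_{\mu,\nu}-P_{\nu,\mu}=2\cH(\nu|\mu)-P_{\nu,\mu}\ \ge0 .$$
Lemma~\ref{identity} computes the cost of an arbitrary perturbation followed by the Girsanov shift of the perturbed law. Theorem~\ref{dual} follows by mixing such a perturbation, with a small weight, into an optimal one.

\subsection{The cost of a perturbed innovation}
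Let $\sigma\in\cP_c(\nu)$ have finite cost, and let $w$ be a drift. We set
$$G(w,\sigma):=\|w(Y)-v(X)\|^2_\sigma-\cC(\sigma)\ \in(-\infty,+\infty].$$
This quantity is affine in $\sigma$.

\begin{lemma}\label{identity}
Let $\sigma\in\cP_c(\nu)$ have finite cost, and let $\lambda$ be its second marginal. Then $\lambda$ has finite entropy, and
\begin{equation}\label{id1}
\cC(j(V^\lambda)\circ\sigma)=2\cH(\nu|\mu)-G(v^\lambda,\sigma).
\end{equation}
In particular $G(v^\lambda,\sigma)\le D_\nu$. If $\sigma$ is hidden, then for every drift $w$,
\begin{equation}\label{id2}
G(w,\sigma)=G(v^\lambda,\sigma)+\|w-v^\lambda\|^2_\lambda .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{basis}, $B=V^\nu(X)$ is a Brownian motion for the filtration of $(X,Y)$. Write $a=v(X)$, so that $Y=B+\int(a+z)$. By (F2), $\lambda$ has finite entropy, and $b=v^\lambda(Y)$ is the projection of $a+z$ on the drifts of $Y$. Hence $\langle b,z\rangle=\|b\|^2-\langle a,b\rangle$. Since $V^\lambda(Y)-X=\int(z-b)$, the left hand side of (\ref{id1}) equals
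$$\|z-b\|^2=\|z\|^2-\|b\|^2+2\langle a,b\rangle=\|a\|^2+\|z\|^2-\|b-a\|^2 .$$
This is (\ref{id1}). If $\sigma$ is hidden, then $b$ is also the projection of $a$. Then (\ref{id2}) is the Pythagorean theorem, both sides being infinite if $\|w\|_\lambda=\infty$.
\end{proof}

Since $\lambda\ll\mu$, the quantity $G(w,\sigma)$ only depends on the $dt\otimes\mu$-equivalence class of $w$.

\subsection{Dual attainment, and uniqueness}
For a drift $w$, define
$$\Delta_\nu(w):=\sup\{G(w,\sigma)\ |\ \sigma\in\cP_c(\nu),\ \cC(\sigma)<\infty\}.$$
By Lemma~\ref{basis}, this is the supremum in (\ref{introdual}). One player estimates $v(X)$ from an observation of $X$. The other one corrupts this observation without anticipating, and pays for the energy used.

\begin{theorem}\label{dual}
Let $\nu$ have finite entropy. Then $\nu^\flat$ is equivalent to $\mu$, and its drift $v^\flat$ satisfies
$$\Delta_\nu(v^\flat)=D_\nu,\qquad\text{while}\qquad\Delta_\nu(w)\ge D_\nu+\|w-v^\flat\|^2_{\nu^\flat}\quad\text{for every drift }w.$$
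Thus $P_{\nu,\mu}=2\cH(\nu|\mu)-\min_w\Delta_\nu(w)$, and $v^\flat$ is the unique minimizer, up to $dt\otimes\mu$-null sets. A plan is optimal for $P_{\nu,\mu}$ if and only if it has the form $j(V^\lambda)\circ\sigma$, where $\lambda\sim\mu$, and where $\sigma\in\Pi_c(\nu,\lambda)$ has finite cost and attains $\Delta_\nu(v^\lambda)$.
\end{theorem}
\begin{proof}
Write $\rho=\nu^\flat$, and let $\sigma^\flat$ be a minimizer of (\ref{primal}). By Theorem~\ref{factor} and Lemma~\ref{identity}, every drift $w$ satisfies
\begin{equation}\label{saddle}
G(w,\sigma^\flat)=D_\nu+\|w-v^\flat\|^2_\rho .
\end{equation}
This gives the lower bound on $\Delta_\nu(w)$.

Let $\sigma\in\cP_c(\nu)$ have finite cost, with second marginal $\lambda$, and let $0<\eps<1$. The plan $\sigma_\eps=(1-\eps)\sigma^\flat+\eps\sigma$ has second marginal $\rho_\eps=(1-\eps)\rho+\eps\lambda$. Set $w^\eps=v^{\rho_\eps}$. Lemma~\ref{identity}, applied to $\sigma_\eps$, gives
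$$(1-\eps)G(w^\eps,\sigma^\flat)+\eps G(w^\eps,\sigma)\le D_\nu .$$
By (\ref{saddle}), this reads
\begin{equation}\label{key}
\frac{1-\eps}{\eps}\,\|w^\eps-v^\flat\|_\rho^2+\|w^\eps(Y)-v(X)\|_\sigma^2\ \le\ D_\nu+\cC(\sigma).
\end{equation}

We first take $\sigma=j(V^\nu)$, so that $\lambda=\mu$. By (\ref{key}), $\|w^\eps\|_\mu$ is bounded by a constant $c$ which does not depend on $\eps$. Let $f=d\rho/d\mu$ and $f_\eps=(1-\eps)f+\eps$. Since $\rho_\eps\sim\mu$, the formula of (F1) for $\ln f_\eps$ holds $\mu$-a.s. Hence
$$E_\mu[f_\eps-1-\ln f_\eps]=\tfrac12\|w^\eps\|_\mu^2\le c^2/2 .$$
The integrand is non-negative, so Fatou's lemma shows that $f>0$ $\mu$-a.s. Thus $\rho\sim\mu$.

We now return to an arbitrary $\sigma$. By (\ref{key}), $w^\eps\to v^\flat$ in $L^2(dt\otimes\rho)$ as $\eps\to0$. Along a sequence, the convergence holds $dt\otimes\rho$-a.e. It then holds $dt\otimes\lambda$-a.e., because $\lambda\ll\mu\sim\rho$. Fatou's lemma, applied in (\ref{key}), gives $G(v^\flat,\sigma)\le D_\nu$. Together with (\ref{saddle}), this proves that $\Delta_\nu(v^\flat)=D_\nu$.

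By Theorem~\ref{factor} and (\ref{saddle}), every optimal plan has the stated form, with $\lambda=\nu^\flat$. Conversely, for a plan of this form we have $G(v^\lambda,\sigma)=\Delta_\nu(v^\lambda)\ge D_\nu$, and (\ref{id1}) shows that it is optimal.
\end{proof}

Let $\mathcal W^2(\nu,\mu)$ be the infimum of the cost over all transference plans from $\nu$ to $\mu$, causal or not. Talagrand's inequality states that $\mathcal W^2(\nu,\mu)\le2\cH(\nu|\mu)$, and its deficit is interpreted in \cite{Las} as a price of information. It has the following refinement.

\begin{corollary}\label{tal}
If $\nu$ has finite entropy, then
$$\mathcal W^2(\nu,\mu)\le P_{\nu,\mu}\le2\cH(\nu|\mu)-2\cH(\nu|\nu^\flat).$$
\end{corollary}
\begin{proof}
For the plan $Y=X$, the inequality $G(v^\flat,\sigma)\le D_\nu$ reads $\|v^\flat-v\|_\nu^2\le D_\nu$. We conclude by (\ref{relent}).
\end{proof}

\section{Nonexpansive laws, and their stochastic differential equations}\label{s4}

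Theorem~\ref{sym} identifies the laws for which the Girsanov shift is optimal, and Proposition~\ref{strong} shows that their equations are strongly solvable. We then return to the general framework, where these two results complete the description of optimal plans (Theorem~\ref{main}).

\subsection{Optimality of the Girsanov shift}
\begin{definition}
A law $\nu$ of finite entropy is nonexpansive if $\nu\sim\mu$, and
$$\|v^\nu(Y)-v^\nu(X)\|_\sigma^2\le\cC(\sigma)$$
for every $\sigma\in\cP_c(\nu)$ of finite cost.
\end{definition}

By Lemma~\ref{basis}, this inequality is (\ref{introNE}).

\begin{theorem}\label{sym}
For a law $\nu$ of finite entropy, the following assertions are equivalent:
\begin{enumerate}[(i)]
\item $P_{\nu,\mu}=P_{\mu,\nu}$, that is, $j(V^\nu)$ is optimal in $\Pi_c(\nu,\mu)$;
\item $\nu^\flat=\nu$;
\item $\nu$ is nonexpansive.
\end{enumerate}
In this case $j(V^\nu)$ is the only optimal plan.
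\end{theorem}
\begin{proof}
By Corollary~\ref{tal}, (i) implies (ii). The converse is (iii) of Theorem~\ref{factor}. If (i) and (ii) hold, Theorem~\ref{dual} gives $\nu\sim\mu$ and $\Delta_\nu(v^\nu)=0$, which is (iii). If (iii) holds, then $D_\nu\le\Delta_\nu(v^\nu)\le0$, which is (i). Finally, under (i) and (ii), every minimizer of (\ref{primal}) has zero cost. The uniqueness then follows from (ii) of Theorem~\ref{factor}.
\end{proof}

\subsection{Strong solutions}
The next proof adapts the classical argument which shows that the fixed points of a nonexpansive map of a Hilbert space form a convex set (see \cite{Browder}).

\begin{proposition}\label{strong}
Let $\nu$ be nonexpansive. There is an adapted map $U:W\to W$ such that $U\circ V^\nu=I_W$ and $V^\nu\circ U=I_W$, $\mu$-almost surely. Hence every solution of law $\nu$ to
$$dX_t=dB_t+v_t^\nu(X)dt,\qquad X_0=0,$$
is the strong solution $X=U(B)$.
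\end{proposition}
\begin{proof}
By (i) of Lemma~\ref{basis}, the law of $(V^\nu,I_W)$ under $\nu$ belongs to $\Pi_c(\mu,\nu)$. Take two copies $(B,X)$ and $(B,X')$ of this plan, conditionally independent given $B$. By (ii) of Lemma~\ref{basis}, $B=V^\nu(X)=V^\nu(X')$ is a Brownian motion for the filtration of the triple. Set $a=v^\nu(X)$, $a'=v^\nu(X')$, and $M=(X+X')/2$. The laws of $(X,M)$ and of $(X',M)$ are causal, and both have cost $\|a-a'\|^2/4$. Therefore
$$\|v^\nu(M)-a\|\le\tfrac12\|a-a'\|,\qquad\|v^\nu(M)-a'\|\le\tfrac12\|a-a'\| .$$
In a Hilbert space this forces $v^\nu(M)=(a+a')/2$. Hence $M=B+\int v^\nu(M)$. By (F2) and (\ref{relent}), $M$ has law $\nu$. So $a$, $a'$ and $(a+a')/2$ have the same norm, which implies that $a=a'$ and $X=X'$.

The conditional law of $X$ given $B$ is thus a Dirac mass at some $U(B)$, and $U$ is adapted because the plan is causal. This gives $V^\nu\circ U=I_W$ $\mu$-a.s., and $U\circ V^\nu=I_W$ $\nu$-a.s. We conclude since $\nu\sim\mu$.
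\end{proof}

\subsection{The geometry of optimal plans}
\begin{theorem}\label{main}
Let $E$, its filtration, $\eta$ and $X$ be arbitrary, and assume that $P_{\eta,\mu}<\infty$.
\begin{enumerate}[(i)]
\item The law $\eta^\flat$ is nonexpansive, and its Girsanov shift has an adapted inverse $U$.
\item All optimal plans have the same adapted barycenter, which is $U$.
\item Every optimal plan is of the form $j(V^{\eta^\flat})\circ\sigma$, where $\sigma\in\Pi_c(\eta,\eta^\flat)$ is hidden, and
$$P_{\eta,\mu}=\cC(\sigma)+2\cH(\eta^\flat|\mu).$$
No optimal plan has such a factorization through another law of finite entropy.
\end{enumerate}
\end{theorem}
\begin{proof}
By (iii) of Theorem~\ref{factor} and by Theorem~\ref{sym}, $\eta^\flat$ is nonexpansive. Proposition~\ref{strong} then gives (i). If $\gamma$ is optimal, Theorem~\ref{factor} shows that $(U_\gamma)_\star\mu=\eta^\flat$ and that $V^{\eta^\flat}\circ U_\gamma=I_W$. Composing with $U$, we get $U_\gamma=U$ $\mu$-a.s., which is (ii). The factorization is given by Theorem~\ref{factor}. If $j(V^\rho)\circ\sigma$ is optimal, with $\sigma$ hidden and $\rho$ of finite entropy, then $\sigma$ minimizes (\ref{primal}), by (\ref{chain}). Hence $\rho=\eta^\flat$.
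\end{proof}

\begin{remarkk}
Assertion (i) cannot be improved, since by Theorem~\ref{sym} every nonexpansive law occurs as some $\eta^\flat$. It plays the role of the monotonicity of Brenier's map. Indeed, in (\ref{introNE}) set $B=V^\rho(X)$, $B'=V^\rho(X+Z)$ and $T=2U-I_W$, where $U$ is the inverse of $V^\rho$. The difference between the two sides of (\ref{introNE}) is then $E\langle T(B')-T(B),B'-B\rangle_H$.
\end{remarkk}

\begin{example}
\begin{enumerate}[(i)]
\item Let $v^\nu_t=b(t,W_t)$, where $b(\cdot,0)$ is bounded and each $b(t,\cdot)$ is $\frac\pi2$-Lipschitz. Then $\nu\sim\mu$, and $\nu$ has finite entropy. Wirtinger's inequality $\int_0^1|\omega_t|^2dt\le\frac{4}{\pi^2}|\omega|_H^2$ shows that $\nu$ is nonexpansive.
\item If $0<\mu(A)<1$, then $\nu=\mu(\cdot|A)$ is not equivalent to $\mu$. Hence $P_{\nu,\mu}<2\ln(1/\mu(A))$.
\item Tsirelson's equation \cite{Tsi} has a bounded drift and no strong solution. By Proposition~\ref{strong}, its law satisfies $P_{\nu,\mu}<P_{\mu,\nu}$.
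\item Let $d=1$ and $v_t^\nu=\theta1_{\{W_t>0\}}$, with $\theta\ne0$. Since $d\mu/d\nu\in L^3(\nu)$, H\"older's inequality gives $\nu(A)\ge c\,\mu(A)^{3/2}$ for all $A$. For $Z_t=\eps t$, the left hand side of (\ref{introNE}) is thus at least $c'\eps^{3/2}$ for small $\eps$, while the right hand side is $\eps^2$. The Girsanov shift is not optimal, however small $\theta$ is.
\item Take $E=W$, $X=I_W$, and let every $\cB_t(E)$ be the whole Borel sigma-field. All plans are then causal, and we recover the problem of \cite{FU}, whose solution is $X=Y+\nabla\phi(Y)$. By Theorem~\ref{main}, replacing $\nabla\phi$ by its adapted projection yields an almost surely invertible map, which sends $\mu$ to a nonexpansive law.
\end{enumerate}
\end{example}

\section{Applications to Gaussian laws, and deterministic optimal plans}\label{s5}

For Gaussian laws, the drift $v^\flat$ is linear, and the maximization in Theorem~\ref{dual} is a concave quadratic problem with a finite dimensional kernel. Theorem~\ref{gauss} deduces the form of all optimal plans. We then treat the Ornstein-Uhlenbeck process, and we compare the causal cost with the unconstrained one.

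\subsection{Framework of this section}
Let $L^2=L^2([0,1],\R^d)$. A \textit{Volterra operator} has the form $(Af)_t=\int_0^tA(t,s)f_s\,ds$, with a square integrable matrix kernel. Then $I-A$ is invertible, and $(I-A)^{-1}-I$ is again a Volterra operator. We write $\|A\|_{op}$ and $\|A\|_{HS}$ for the operator and Hilbert-Schmidt norms, and $(A\dot X)_t$ for $\int_0^tA(t,s)\,dX_s$.

In this section $\nu$ is a centered Gaussian measure equivalent to $\mu$. By Hitsuda's theorem (\cite{Hit}, \cite{KO}), $v^\nu=A\dot W$ for a Volterra operator $A$. With $B=V^\nu(X)$ and $K=(I-A)^{-1}-I$, we have $v^\nu(X)=K\dot B$. So $X$ and $B$ generate the same filtration, and $\nu$ has finite entropy. Under any $\gamma\in\Pi_c(\nu,\mu)$ of finite cost, we set $h=K\dot B+z$. By (F2), since $v^\mu=0$,
\begin{equation}\label{hdef}
\textstyle Y=B+\int h,\qquad\langle h,w(Y)\rangle=0\ \text{ for every drift $w$ with }\|w\|_\mu<\infty .
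\end{equation}

\subsection{The form of optimal plans}
\begin{theorem}\label{gauss}
There are a Volterra operator $R$ and a subspace $\cK\subset L^2$, with $\dim\cK\le2P_{\nu,\mu}$, such that under every optimal plan
\begin{equation}\label{form}
\textstyle Y=B+\int(R\dot B+\kappa),\qquad\text{where }\kappa\in\cK\text{ almost surely}.
\end{equation}
One of the optimal plans is Gaussian. Moreover, the following assertions are equivalent:
\begin{enumerate}[(i)]
\item $\|A\|_{op}\le1$;
\item $P_{\nu,\mu}=2\cH(\nu|\mu)$;
\item some optimal plan is deterministic, that is, $Y$ is a function of $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Step 1: a Gaussian optimum.} Under an optimal plan, $(B,h)$ is a centered and square integrable element of $L^2\times L^2$. Replace it by the Gaussian element with the same covariance. Then $B$ and $Y=B+\int h$ are still Brownian motions. The increments of $B$ after $t$ are uncorrelated with $(B_s,Y_s)_{s\le t}$, and hence independent of it. Set $X=B+\int K\dot B$. By Lemma~\ref{basis}, the law $\gamma'$ of $(X,Y)$ belongs to $\Pi_c(\nu,\mu)$. The cost $\|h-K\dot B\|^2$ only depends on the covariance, so $\gamma'$ is optimal.

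Under $\gamma'$, conditional expectations are linear. Thus $p^{\gamma'}=L\dot W$ for a Volterra operator $L$. Likewise $E_{\gamma'}[h|B]=R\dot B$, and $R$ is a Volterra operator because $h$ is adapted to a filtration for which $B$ is a Brownian motion. By Theorem~\ref{main}, $U=I_W+\int L\dot W$. Inverting this map gives
$$v^\flat=L(I+L)^{-1}\dot W .$$
We apply the nonexpansiveness of $\nu^\flat$ to the deterministic shift $\int(I+L)f$. This yields $|Lf|_{L^2}\le|f+Lf|_{L^2}$ for all $f\in L^2$. In other words, $Q:=I+L+L^*\ge0$. Set $\cK=\ker Q$. It is the eigenspace of $L+L^*$ for the eigenvalue $-1$, so that
$$\dim\cK\le\|L+L^*\|_{HS}^2=2\|L\|_{HS}^2=2\|p^{\gamma'}\|_\mu^2\le2P_{\nu,\mu}.$$

\textit{Step 2: proof of (\ref{form}).} Let $\gamma$ be any optimal plan. Join it with $\gamma'$ into a triple $(X,Y,Y')$, as in (ii) of Lemma~\ref{basis}. Write $Y'=B+\int h'$ and $k=h-h'$. By Theorem~\ref{factor} and (\ref{saddle}), the laws of $(X,U(Y))$ and of $(X,U(Y'))$ both give the value $D_\nu$ to $G(v^\flat,\cdot)$. Moreover
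$$\textstyle U(Y)-U(Y')=\int(I+L)k,\qquad v^\flat(U(Y))-v^\flat(U(Y'))=Lk .$$
Let $\sigma$ be the law of $\big(X,\frac12(U(Y)+U(Y'))\big)$. It is causal, by Lemma~\ref{basis}. Since $v^\flat$ is linear, the parallelogram identity gives
$$G(v^\flat,\sigma)=D_\nu-\tfrac14\|Lk\|^2+\tfrac14\|(I+L)k\|^2=D_\nu+\tfrac14\langle Qk,k\rangle .$$
By Theorem~\ref{dual}, $\langle Qk,k\rangle\le0$. Hence $h-h'\in\cK$ almost surely. We take the conditional expectation given $(X,Y)$, and we obtain $\kappa:=h-R\dot B\in\cK$.

\textit{Step 3: the equivalences.} We have $v^\nu(Y)-v^\nu(X)=Az$ under any causal plan of finite cost. So $\nu$ is nonexpansive if and only if (i) holds. By Theorem~\ref{sym}, (i) and (ii) are equivalent, and they imply (iii).

Assume (iii). By causality, $Y$ is adapted to the completed filtration $(\cF^B_t)$ of $B$. So $\kappa1_{[0,t]}$ is $\cF_t^B$-measurable for every $t$. Let $\tau$ be the largest deterministic time such that $h=0$ a.e. on $[0,\tau]$, almost surely. Suppose that $\tau<1$. The spaces
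$$\cK_t:=\{f\in\cK\,|\,f=0\text{ a.e. on }[0,t]\}$$
are finite dimensional, and they decrease with $t$. So there is an $s>\tau$ such that $\cK_t=\cK_s$ for all $t\in(\tau,s]$. For such $t$, the variable $\kappa1_{[0,s]}$ is a linear function of $\kappa1_{[0,t]}$. It is therefore measurable for $\cF^B_{\tau+}=\cF_\tau^B$. Since $B=Y$ on $[0,\tau]$, it is almost surely a function of $(Y_r)_{r\le\tau}$.

On the other hand, $h=R\dot B+\kappa=R\dot Y-Rh+\kappa$, so that
$$h=(I+R)^{-1}(R\dot Y+\kappa).$$
As $h$ vanishes before $\tau$, it follows that $h1_{[0,s]}$ is adapted to the filtration of $Y$. By (\ref{hdef}) it is zero, which contradicts the definition of $\tau$. Thus $\tau=1$ and $Y=B$, which gives (ii).
\end{proof}

\subsection{The Ornstein-Uhlenbeck process}
The plan used below passes the innovation through a first order all-pass filter. It is suggested by the classical extremal problems in Hardy spaces, whose solutions are Blaschke products \cite{MR}.

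\begin{corollary}
Let $d=1$, $a>0$, and let $\nu$ be the law of the solution to $dX_t=dB_t-aX_t\,dt$, $X_0=0$. If $a\le\pi/2$, the Girsanov shift is the only optimal plan from $\nu$ to $\mu$. If $a>\pi/2$, no optimal plan is deterministic. For all $a$,
$$(6-4\sqrt2)\,a-1\ \le\ D_\nu\ \le\ (6-4\sqrt2)\,a,$$
and therefore $P_{\nu,\mu}/P_{\mu,\nu}\to8\sqrt2-11=0.31\ldots$ as $a\to\infty$.
\end{corollary}
\begin{proof}
Here $Af=-a\int f$, whose norm is $2a/\pi$. The first two assertions follow from Theorem~\ref{sym} and Theorem~\ref{gauss}. With the notation (\ref{hdef}), any $\gamma\in\Pi_c(\nu,\mu)$ of finite cost satisfies
$$\cC(\gamma)-2\cH(\nu|\mu)=\|h\|^2+2a\langle X,h\rangle=:J .$$

Let $\zeta_t=\int_0^te^{-a(t-s)}h_s\,ds$. Then $X_t+\zeta_t=\int_0^te^{-a(t-s)}dY_s$, so $\langle X+\zeta,h\rangle=0$ by (\ref{hdef}). Set $m=2\sqrt2-2$, $n=\sqrt2-2$ and $N=mX+n\zeta$. Then $\langle N,h\rangle=\sqrt2\,\langle X,h\rangle$. It\^o's formula gives $E[N_1^2]=m^2-2a\|N\|^2+2n\langle N,h\rangle$. Hence
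$$0\le\|h+aN\|^2+\frac a2E[N_1^2]=\|h\|^2+a(2+n)\langle N,h\rangle+\frac{am^2}{2}=J+(6-4\sqrt2)a .$$
This is the upper bound on $D_\nu$.

Next, set $\beta=(\sqrt2-1)a$. Let $S$ be the stationary solution to $dS_t=dB_t-\beta S_t\,dt$, with $S_0$ independent of $B$, and take $h=-2\beta S$. Then $Y=S-S_0-\beta\int S$. The process $(Y_{1-t}-Y_1)$ is the noise which drives the reversed process $(S_{1-t})$. Since $S$ is reversible, $Y$ is a Brownian motion. The plan is causal by Lemma~\ref{basis}. We have $\|h\|^2=2\beta$, and $E[X_tS_t]=(1-e^{-(a+\beta)t})/(a+\beta)$. Thus
$$J\le2\beta-\frac{4a\beta}{a+\beta}+\frac{4a\beta}{(a+\beta)^2}\le-(6-4\sqrt2)a+1 .$$
This is the lower bound. Finally, $P_{\mu,\nu}=a^2\|X\|^2=a/2-(1-e^{-2a})/4$.
\end{proof}

\subsection{The price of information}
\begin{proposition}
For every centered Gaussian measure $\nu\sim\mu$, we have $P_{\nu,\mu}\le6\,\mathcal W^2(\nu,\mu)$. On the same class, the ratio $P_{\mu,\nu}/\mathcal W^2(\nu,\mu)$ is unbounded.
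\end{proposition}
\begin{proof}
By the Feldman-H\'ajek theorem, there is an orthonormal basis $(e_i)$ of $L^2$ such that the variables $\int_0^1e_i\cdot dW$ are independent under $\nu$. Their standard deviations $s_i>0$ satisfy $\sum_i(s_i-1)^2<\infty$. Under any plan from $\nu$ to $\mu$ of finite cost,
$$\int_0^1e_i\cdot dY-\int_0^1e_i\cdot dX=\int_0^1e_i\cdot z\,dt .$$
Indeed this holds for step functions, and it passes to the limit in probability. Hence $\mathcal W^2(\nu,\mu)\ge\sum_i(s_i-1)^2$.

Add to $X$ the finite sum $\sum_{s_i<1/2}(1-s_i^2)^{1/2}g_i\int e_i$, where the $g_i$ are standard Gaussian variables, independent of each other and of $X$. Then apply the Girsanov shift of the resulting law. This defines a causal plan from $\nu$ to $\mu$, so that
$$P_{\nu,\mu}\le2\sum_{s_i<1/2}(1-s_i^2)+2\sum_{s_i\ge1/2}(s_i^2-1-2\ln s_i).$$
In both sums, the term of index $i$ is at most $3(s_i-1)^2$. This proves the inequality. For the last assertion, take $s_i=1$ for $i\ge2$, and let $s_1\to0$. The entropy diverges, while $\mathcal W^2(\nu,\mu)\le P_{\nu,\mu}\le2$.
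\end{proof}

\end{document}
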